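\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tn}[1]{\mathopen{|\!|\!|}#1\mathclose{|\!|\!|}}

\title{A Short Convergence Proof for Communication-Compressed\\ AMSGrad in Distributed Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed training is often limited by communication, and compressing the messages complicates the analysis of adaptive gradient methods. Wang, Lin and Chen introduced CD-Adam, a version of AMSGrad compressed in both directions, and gave explicit conditions under which it finds an $\epsilon$-stationary point in $O(1/\epsilon^2)$ iterations. We give a short, self-contained proof of their theorem. One two-line inequality controls worker compression, server compression and momentum, and the rate then follows from the descent lemma for every contractive compressor. One further estimate, by summation by parts and Doob's inequality, gives the original constants. It applies to all the compressors in their paper and to every compressor with the pathwise contraction that their proof uses. An example shows that for arbitrary contractive compressors one of the original constants has to be enlarged.
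\end{abstract}

\section{Introduction}
Large models are trained on many workers, usually with an adaptive optimizer, and the traffic between the workers and the server is a major cost. CD-Adam \citep{wang2022} reduces this traffic by running AMSGrad \citep{reddi2018} on a gradient that has been compressed twice, first by the workers and then by the server. The main theorem of \citet{wang2022} specifies a step size, a batch size and $T=O(1/\epsilon^2)$ for which $\min_{t\le T}\EE\|\nabla f(x_t)\|^2\le\epsilon$.

The original proof rests on nine lemmas, three of them imported from \citet{zhou2018}. It unrolls each compression recursion, bounds every state of the algorithm by induction, and follows the change of the preconditioner from one step to the next. Most of this work can be avoided. Our contributions are the following.
\begin{itemize}
\item We prove the $O(1/\epsilon^2)$ rate under exactly the original assumptions, from two short lemmas and one application of the descent lemma.
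\item We recover the original constants, at every compression level, from one noise estimate and one induction. This covers Top-$k$, Rand-$k$ and scaled sign. The argument also bypasses an invalid telescoping step in the original proof.
\item We identify two corrections that any proof has to make to the printed statement. The step size cannot be arbitrarily small while $T$ stays fixed. And if the compressor is only known to contract the Euclidean norm, the constant $C$ in the theorem must be multiplied by a factor independent of $\epsilon$.
\end{itemize}

\section{Related Work}
\noindent\textbf{Markov compression:}
The compression rule in CD-Adam is EF21 \citep{richtarik2021}, whose error is governed by the increments of the sequence being compressed. \citet{fatkhullin2025} give Lyapunov analyses of a bidirectional variant and of a momentum variant, both with full gradients and no preconditioner. \citet{wang2022} apply the EF21 recursion at the workers and then at the server, and we keep that order. Writing such recursions as inequalities between norms of whole sequences is the small-gain viewpoint, used in distributed optimization by \citet{nedic2017}.

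\smallskip
\noindent\textbf{Adaptive gradient methods:}
The usual analysis of AMSGrad sums the increments of the preconditioner \citep{zhou2018}. This costs a factor of the dimension, as in the compressed methods of \citet{li2022} and \citet{liu2026}. \citet{guo2021} and \citet{li2023} instead regard the momentum as an inexact gradient. We borrow this view, together with the form of the descent lemma in \citet{li2021}. Their stochastic guarantees let $\beta_1\to1$ as $\epsilon\to0$, whereas $\beta_1$ is fixed here. We know of no proof of the CD-Adam theorem other than the original one.

\smallskip
\noindent\textbf{Perturbed iterates:}
Applying the descent lemma to a nearby sequence is standard \citep{mania2017}. \citet{koloskova2023} restart such a sequence every $1/(\alpha L)$ steps to handle correlated noise. Shifting the iterate by a discounted sum of future noise is a classical device in stochastic approximation \citep{kushner2003}. What we add is the observation that this shift suits a decreasing diagonal preconditioner, however the preconditioner depends on the noise (Lemma~\ref{lem:noise}).

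\section{Problem Formulation}
The goal is to minimize
\[
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\EE_\xi f_i(x;\xi),\qquad x\in\RR^d,
\]
where $\xi$ is uniform over the $N\ge2$ samples of worker $i$. The starting point $x_1$ is deterministic and $\Delta f=f(x_1)-\inf f$ is finite. We write $\|\cdot\|$ for the Euclidean norm, $\|z\|_A^2=z^\top Az$, and $[z]_j$ for the $j$-th coordinate of $z$.

In round $t$, worker $i$ draws a fresh batch of $\tau\in\{1,\dots,N\}$ samples uniformly without replacement. The mean of their gradients at $x_t$ is $g_t^{(i)}$. Given a compressor $\cC$ and parameters $\alpha,\nu>0$, $\beta_1\in[0,1)$, $\beta_2\in[0,1]$, CD-Adam computes
\begin{align*}
\hat g_t^{(i)}&=\hat g_{t-1}^{(i)}+\cC\big(g_t^{(i)}-\hat g_{t-1}^{(i)}\big),&
\tilde g_t&=\tilde g_{t-1}+\cC(\hat g_t-\tilde g_{t-1}),\\
m_t&=\beta_1m_{t-1}+(1-\beta_1)\tilde g_t,&
v_t&=\beta_2v_{t-1}+(1-\beta_2)\tilde g_t^{\,2},\\
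\hat v_t&=\max(\hat v_{t-1},v_t),&
x_{t+1}&=x_t-\alpha A_tm_t,\qquad A_t=\diag(\hat v_t+\nu)^{-1/2}.
\end{align*}
Here $g_t$ and $\hat g_t$ are the averages of $g_t^{(i)}$ and $\hat g_t^{(i)}$ over the workers, and all states with index $0$ are zero. All we use about the diagonal matrices $A_t$ is the immediate property
\begin{equation}\label{eq:A}
\nu^{-1/2}I\succeq A_1\succeq\dots\succeq A_T\succeq\Big(\nu+\max_{t\le T}\|\tilde g_t\|_\infty^2\Big)^{-1/2}I .
\end{equation}

\section{Existing Analysis and Drawbacks}\label{sec:existing}
\textbf{Contraction of the compressor:}
\citet{wang2022} make the following assumption. Each call to $\cC$ uses fresh randomness.
\begin{assumption}[Biased compressor]\label{as:comp}
For some $\pi\in(0,1)$ and all $x\in\RR^d$, $\EE\|\cC(x)-x\|^2\le\pi\|x\|^2$.
\end{assumption}
They also admit $\pi=1$, but their constants are then infinite. To bound $\hat v_t$, their proof applies the contraction pathwise and in $\ell_\infty$, which Assumption~\ref{as:comp} does not provide. A weaker property is enough for that purpose.
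\begin{definition}\label{def:reg}
The compressor is \emph{regular} if, for every $x$, almost surely each coordinate satisfies either $[\cC(x)]_j=0$ or $|[\cC(x)-x]_j|\le\sqrt\pi\,\|x\|_\infty$.
\end{definition}
All three compressors in \citet{wang2022} are regular (Appendix~\ref{app:comp}).

\smallskip
\noindent\textbf{Telescoping the preconditioner:}
Because $A_t$ depends on the noise of round $t$, the original proof replaces it by $A_{t-1}$. It sums the resulting errors through the identity $\|A_{t-1}-A_t\|=\|A_{t-1}\|-\|A_t\|$, where the norm is the largest entry. The pair $\diag(1,1)$, $\diag(1,\frac12)$ violates this identity. Telescoping the trace is valid, but it introduces a factor $d$ that the stated constants do not contain.

\smallskip
\noindent\textbf{The step size:}
The printed theorem bounds $\alpha$ only from above, and its condition on $T$ does not involve $\alpha$. As $\alpha\to0$ with $T$ fixed, all iterates tend to $x_1$. We therefore take $\alpha$ equal to the printed bound; see Remark~\ref{rem:more} for smaller steps.

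\section{Proposed Approach}\label{sec:approach}
\textbf{A norm on trajectories:}
For a random sequence $z=(z_1,\dots,z_T)$, put $z_0=0$ and define
\[
\tn{z}^2=\frac1T\sum_{t=1}^T\EE\|z_t\|^2,\qquad (Sz)_t=z_{t-1},\qquad D=I-S,\qquad
M=(1-\beta_1)\sum_{l\ge0}\beta_1^lS^l .
\]
Thus $D$ takes increments and $m=M\tilde g$. The delay $S$ does not increase the norm, so
\[
\tn{Mz}\le\tn z,\qquad \tn{Dz}\le2\tn z .
\]

\noindent\textbf{One inequality for three recursions:}
Say that $z$ \emph{tracks $a$ with factor $r$} if
\[
\tn{z-a}\le r\,\tn{Sz-a}.
\]
Assumption~\ref{as:comp}, applied conditionally at each call, says that $\hat g^{(i)}$ tracks $g^{(i)}$ and $\tilde g$ tracks $\hat g$, both with factor $\sqrt\pi$. Also $Ma$ tracks $a$ with factor $\beta_1$, because $Ma-a=\beta_1(SMa-a)$. A single lemma therefore shows that $m_t$ is close to $\nabla f(x_t)$, and this gives the rate.

\smallskip
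\noindent\textbf{Looking ahead to remove the noise:}
For small $\pi$ the original constants allow $\tau=1$, so recovering them requires cancellation in the sampling noise. We shift $x_t$ by a discounted sum of the noise still to come. Every future preconditioner is at most $A_t$, so summation by parts removes the preconditioners from this sum and leaves an ordinary martingale.

\section{Convergence Analysis}
The remaining assumptions and all the constants below are those of \citet{wang2022}.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz. Equivalently, for all $x$ and $y$, $|f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle|\le\frac L2\|x-y\|^2$.
\end{assumption}
\begin{assumption}[Bounded gradient]\label{as:grad}
For all $i,x,\xi$, $\|\nabla f_i(x;\xi)\|\le G$ and $\|\nabla f_i(x;\xi)\|_\infty\le G_\infty$.
\end{assumption}
\begin{assumption}[Bounded local variance]\label{as:var}
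For all $i,x$, $\EE_\xi\|\nabla f_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$.
\end{assumption}

Let $\kappa=(1+\sqrt\pi)^2/(1-\sqrt\pi)^2$ and
\begin{gather*}
\tilde G=\kappa G,\qquad \tilde G_\infty=\kappa G_\infty,\qquad C=2(\tilde G_\infty^2+\nu)^{1/2},\qquad C_1=2L+\frac{3L\beta_1^2}{(1-\beta_1)^2},\\
M_1=C\Delta f,\qquad M_2=\frac{CG\tilde G}{(1-\beta_1)\sqrt\nu},\qquad
M_3=\frac{32CC_1\tilde G^2}{\nu}+\frac{2\sqrt\pi\,CLG\tilde G\sqrt d}{\nu(1-\sqrt\pi)^2},\\
M_4=\frac{4CC_1}{\nu},\qquad M_5=\frac{4\sqrt\pi\,CG}{\sqrt\nu(1-\sqrt\pi)^2}.
\end{gather*}

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:comp} and \ref{as:smooth}--\ref{as:var} hold, let $\epsilon>0$, and run CD-Adam with
\begin{equation}\label{eq:cond}
\alpha=\frac{n\epsilon}{6nM_3+6M_4\sigma^2},\quad
\tau\ge\frac{N(3M_5\sigma)^2}{(N-1)\epsilon^2+(3M_5\sigma)^2},\quad
T\ge\frac{36M_1M_3}{\epsilon^2}+\frac{36M_1M_4\sigma^2}{n\epsilon^2}+\frac{3M_2}{\epsilon}.
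\end{equation}
\begin{enumerate}
\item[(a)] For every compressor, $\min_{t\le T}\EE\|\nabla f(x_t)\|^2\le c\,\epsilon$, where $c$ depends only on $L$, $G$, $G_\infty$, $\sigma$, $\Delta f$, $\nu$, $\beta_1$, $\pi$ and $d$.
\item[(b)] For every regular compressor, $\min_{t\le T}\EE\|\nabla f(x_t)\|^2\le\epsilon$.
\end{enumerate}
\end{theorem}

\begin{remark}
Each $M_k$ is proportional to $C$, so \eqref{eq:cond} depends on $\epsilon$ and $C$ only through $\epsilon/C$. Part (a) is therefore the original theorem with $cC$ in place of $C$, and part (b) is the original theorem with its constants unchanged. Appendix~\ref{app:example} shows that $c=1$ fails for some compressors satisfying Assumption~\ref{as:comp}.
\end{remark}

\begin{remark}\label{rem:more}
The proof of (b) uses the first and last conditions in \eqref{eq:cond} only through $\alpha\le\epsilon\nu/(192CC_1\tilde G^2)$ and $T\ge6M_1/(\alpha\epsilon)$. So smaller steps are allowed when $T$ grows accordingly, and $M_2$, $M_4$ and the $\sqrt d$ term of $M_3$ can be dropped.
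\end{remark}

\section{Conclusion}
The two compression stages and the momentum of CD-Adam obey the same tracking inequality, and this reduces its convergence rate to that of inexact gradient descent. Shifting the iterate by its future noise then gives the original constants without any estimate on the increments of the preconditioner.

\begin{thebibliography}{99}\small
\bibitem[Fatkhullin et~al.(2025)]{fatkhullin2025}
I.~Fatkhullin, I.~Sokolov, E.~Gorbunov, Z.~Li and P.~Richt\'arik. EF21 with bells \& whistles: Six algorithmic extensions of modern error feedback. \emph{JMLR} 26, 2025. arXiv:2110.03294.
\bibitem[Guo et~al.(2021)]{guo2021}
Z.~Guo, Y.~Xu, W.~Yin, R.~Jin and T.~Yang. A novel convergence analysis for algorithms of the Adam family. arXiv preprint, 2021.
\bibitem[Koloskova et~al.(2023)]{koloskova2023}
A.~Koloskova, R.~McKenna, Z.~Charles, K.~Rush and B.~McMahan. Gradient descent with linearly correlated noise: Theory and applications to differential privacy. \emph{NeurIPS}, 2023. arXiv:2302.01463.
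\bibitem[Kushner and Yin(2003)]{kushner2003}
H.~J.~Kushner and G.~G.~Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed. Springer, 2003.
\bibitem[Li et~al.(2023)]{li2023}
H.~Li, A.~Rakhlin and A.~Jadbabaie. Convergence of Adam under relaxed assumptions. \emph{NeurIPS}, 2023. arXiv:2304.13972.
\bibitem[Li et~al.(2022)]{li2022}
X.~Li, B.~Karimi and P.~Li. On distributed adaptive optimization with gradient compression. \emph{ICLR}, 2022. arXiv:2205.05632.
\bibitem[Li et~al.(2021)]{li2021}
Z.~Li, H.~Bao, X.~Zhang and P.~Richt\'arik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. \emph{ICML}, 2021.
\bibitem[Liu et~al.(2026)]{liu2026}
W.~Liu, A.~Panda, U.~Pandey, H.~Cook, G.~M.~Slota, N.~Wang, J.~Chen and Y.~Xu. LoDAdaC: A unified local training-based decentralized framework with adaptive gradients and compressed communication. \emph{TMLR}, 2026. arXiv:2604.09970.
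\bibitem[Mania et~al.(2017)]{mania2017}
H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran and M.~I.~Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. \emph{SIAM J. Optim.} 27, 2017.
\bibitem[Nedi\'c et~al.(2017)]{nedic2017}
A.~Nedi\'c, A.~Olshevsky and W.~Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM J. Optim.} 27, 2017.
\bibitem[Reddi et~al.(2018)]{reddi2018}
S.~J.~Reddi, S.~Kale and S.~Kumar. On the convergence of Adam and beyond. \emph{ICLR}, 2018.
\bibitem[Richt\'arik et~al.(2021)]{richtarik2021}
P.~Richt\'arik, I.~Sokolov and I.~Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. \emph{NeurIPS}, 2021. arXiv:2106.05203.
\bibitem[Wang et~al.(2022)]{wang2022}
Y.~Wang, L.~Lin and J.~Chen. Communication-compressed adaptive gradient method for distributed nonconvex optimization. \emph{AISTATS}, 2022. arXiv:2111.00705.
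\bibitem[Zhou et~al.(2018)]{zhou2018}
D.~Zhou, J.~Chen, Y.~Cao, Z.~Yang and Q.~Gu. On the convergence of adaptive gradient methods for nonconvex optimization. arXiv:1808.05671, 2018.
\end{thebibliography}

\appendix

\section{Compression Schemes}\label{app:comp}
\textbf{Top-$k$ and Rand-$k$:} Each coordinate is either kept exactly or set to zero, so both are regular.

\smallskip
\noindent\textbf{Scaled sign:} Here $\cC(x)=\operatorname{sign}(x)\|x\|_1/d$. Whenever $[\cC(x)]_j\ne0$,
\[
|[\cC(x)-x]_j|=\frac1d\Big|\sum_{k\ne j}\big(|[x]_k|-|[x]_j|\big)\Big|\le\Big(1-\frac1d\Big)\|x\|_\infty .
\]
If $x$ tends to a standard basis vector through vectors with no zero coordinate, then $\|\cC(x)-x\|^2\to1-1/d$. Every admissible $\pi$ therefore has $\sqrt\pi\ge\pi\ge1-1/d$, and $\cC$ is regular.

\section{Proof of the Main Theorem}
We use the notation of Section~\ref{sec:approach} and set
\[
\nabla_t=\nabla f(x_t),\qquad \theta=\frac{\alpha L}{\sqrt\nu},\qquad \Gamma=\frac{\kappa G}{1-\beta_1},\qquad
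s^2=\min(\sigma^2,G^2)\,\frac{N-\tau}{\tau(N-1)} .
\]
A single sample gradient has variance $V\le\min(\sigma^2,G^2)$. The $N$ centered gradients sum to zero, so two distinct draws have covariance $-V/(N-1)$, and a batch mean has variance $V(N-\tau)/(\tau(N-1))$. Thus $\EE\|g_t^{(i)}-\nabla f_i(x_t)\|^2\le s^2$. By convexity, the martingale differences $\delta_t=g_t-\nabla_t$ also satisfy $\EE\|\delta_t\|^2\le s^2$.

Split the search direction into gradient, noise and bias:
\[
m=\nabla+\zeta+b,\qquad \zeta=M\delta,\qquad b=M(\tilde g-g)+(M\nabla-\nabla).
\]
The following lemmas are proved in Appendix~\ref{app:lemmas}. Part (a) needs only the first two.

\begin{lemma}[Tracking]\label{lem:track}
If $z$ and $a$ have finite norm and $z$ tracks $a$ with factor $r\in[0,1)$, then
\[
\tn{z-a}\le\frac r{1-r}\tn{Da},\qquad \tn{Dz}\le\frac{1+r}{1-r}\tn{Da}.
\]
\end{lemma}

\begin{lemma}[Bias]\label{lem:bias}
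Both $\tn{\tilde g-g}$ and $\tn b$ are at most $B:=(\kappa-1)s+\Gamma/\sqrt T+\theta\Gamma^2/G$.
\end{lemma}

\begin{lemma}[Future noise]\label{lem:noise}
Let $w_t=\sum_{k=t}^T(1+\theta)^{t-k-1}A_k\zeta_k$ and $u_t=\theta A_t^{-1}w_t$. Then $\EE\|u_t\|^2\le2\theta s^2$ for $1\le t\le T$.
\end{lemma}

\begin{lemma}\label{lem:sup}
If $\cC$ is regular, then $\|\tilde g_t\|_\infty\le\tilde G_\infty$ for all $t$, almost surely.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm}]
Smoothness gives $\|\nabla_1\|^2\le2L\Delta f$. If $\|\nabla_1\|^2\le\epsilon$ there is nothing to prove, so assume $\epsilon<\min(G^2,2L\Delta f)$. Put $H=C/2\ge\sqrt\nu$ and $\eta=\epsilon\sqrt\nu/H\le G^2$. The conditions \eqref{eq:cond} imply $6\alpha M_3\le\epsilon$, $3M_5s\le\epsilon$ and $T\ge6M_1/(\alpha\epsilon)$. Since $C_1\ge L/(1-\beta_1)^2$ and $M_5=(\kappa-1)CG/\sqrt\nu$, these give
\begin{equation}\label{eq:par}
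\theta\le\frac{\eta}{384\,\Gamma^2},\qquad (\kappa-1)s\le\frac{\eta}{6G},\qquad
\frac1T\le\frac{\alpha\epsilon}{12H\Delta f}\le\frac\theta6 .
\end{equation}
In particular $\theta\le1$, so $\alpha LA_t\preceq I$. Hence, for all $y,p\in\RR^d$,
\begin{align}
f(y-\alpha A_tp)&\le f(y)-\alpha\langle\nabla f(y),A_tp\rangle+\frac\alpha2\|p\|_{A_t}^2\notag\\
&=f(y)-\frac\alpha2\|\nabla f(y)\|_{A_t}^2+\frac\alpha2\|p-\nabla f(y)\|_{A_t}^2.\label{eq:descent}
\end{align}

\smallskip
\noindent\textbf{Part (a).}
The minimum over $t\le T$ is nonincreasing in $T$, so we may take $T=\lceil6M_1/(\alpha\epsilon)\rceil$, for which \eqref{eq:par} still holds. Then $\alpha=\Theta(\epsilon)$, $T=\Theta(\epsilon^{-2})$ and $s=O(\epsilon)$, and so $B=O(\epsilon)$. The implied constants depend only on the quantities listed in (a).

Let $\cH=\sqrt\nu+G+(\sum_{t\le T}\|\tilde g_t-g_t\|^2)^{1/2}$. By \eqref{eq:A}, $A_t\succeq\cH^{-1}I$. By Lemma~\ref{lem:bias}, $(\EE\cH^2)^{1/2}\le\sqrt\nu+G+\sqrt TB=O(1)$. Since $f$ is $G$-Lipschitz, \eqref{eq:descent} gives
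\[
f(x_{t+1})\le f(x_t-\alpha A_t\nabla_t)+\frac{\alpha G}{\sqrt\nu}\|\zeta_t+b_t\|
\le f(x_t)-\frac{\alpha}{2\cH}\|\nabla_t\|^2+\frac{\alpha G}{\sqrt\nu}\|\zeta_t+b_t\| .
\]
Sum over $t$, multiply by $2\cH/(\alpha T)$, and take expectations. By Cauchy--Schwarz and $\tn{\zeta+b}\le s+B$,
\[
\min_{t\le T}\EE\|\nabla_t\|^2\le\tn\nabla^2\le2(\EE\cH^2)^{1/2}\Big(\frac{\Delta f}{\alpha T}+\frac{G(s+B)}{\sqrt\nu}\Big)=O(\epsilon).
\]

\smallskip
\noindent\textbf{Part (b).}
Now $A_t\succeq H^{-1}I$, by \eqref{eq:A} and Lemma~\ref{lem:sup}. Let $y_t=x_t-\alpha w_t$, with $w_{T+1}=0$. From $(1+\theta)w_t=A_t\zeta_t+w_{t+1}$ and $\theta w_t=A_tu_t$ we get
\[
y_{t+1}=y_t-\alpha A_t(\nabla_t+b_t+u_t),\qquad \|\nabla f(y_t)-\nabla_t\|\le L\|y_t-x_t\|\le\|u_t\| .
\]
Inequality \eqref{eq:descent} holds pathwise, so it applies although $y_t$ depends on the future. Using $\|\nabla f(y_t)\|^2\ge\frac12\|\nabla_t\|^2-\|u_t\|^2$ in the second line,
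\begin{align*}
f(y_{t+1})&\le f(y_t)-\frac{\alpha}{2H}\|\nabla f(y_t)\|^2+\frac{\alpha}{2\sqrt\nu}\big(\|b_t\|+2\|u_t\|\big)^2\\
&\le f(y_t)-\frac{\alpha}{4H}\|\nabla_t\|^2+\frac{\alpha}{2\sqrt\nu}\big(2\|b_t\|^2+9\|u_t\|^2\big).
\end{align*}
At the start, smoothness and Young's inequality give
\[
f(y_1)-\inf f\le\Delta f+\frac{\|\nabla_1\|^2}{2L}+L\|y_1-x_1\|^2\le2\Delta f+\frac{\|u_1\|^2}{L}.
\]
Sum over $t$ and take expectations. By Lemmas~\ref{lem:bias} and \ref{lem:noise},
\[
\tn\nabla^2\le\frac{8H\Delta f}{\alpha T}+\frac{H}{\sqrt\nu}\Big(4B^2+\Big(\frac8T+36\theta\Big)s^2\Big).
\]
Finally, insert \eqref{eq:par}, recalling that $\sqrt\eta\le G$ and $s\le G\le\Gamma$:
\[
\frac{8H\Delta f}{\alpha T}\le\frac{2\epsilon}3,\qquad
B\le\Big(\frac16+\frac1{48}+\frac1{384}\Big)\sqrt\eta\le\frac{\sqrt\eta}5,\qquad
\Big(\frac8T+36\theta\Big)s^2\le38\,\theta\Gamma^2\le\frac\eta{10}.
\]
Hence $\min_{t\le T}\EE\|\nabla_t\|^2\le\tn\nabla^2\le(\frac23+\frac4{25}+\frac1{10})\epsilon<\epsilon$.
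\end{proof}

\section{Proofs of the Supporting Lemmas}\label{app:lemmas}
Write $q=\sqrt\pi$ and $\rho=(1+q)/(1-q)$, so that $\kappa=\rho^2$.

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Since $Sz-a=S(z-a)-Da$, we have $\tn{z-a}\le r\tn{z-a}+r\tn{Da}$, which is the first bound. The second follows from $\tn{Dz}\le\tn{Da}+2\tn{z-a}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
All states of the algorithm are square integrable, by induction on $t$. Let $\lambda=\max_i\tn{Dg^{(i)}}$. Applying Lemma~\ref{lem:track} at each worker and averaging gives $\tn{\hat g-g}\le\frac q{1-q}\lambda$ and $\tn{D\hat g}\le\rho\lambda$. Applying it at the server then gives
\begin{equation}\label{eq:comp}
\tn{\tilde g-g}\le\tn{\hat g-g}+\tn{\tilde g-\hat g}\le\frac{q(1+\rho)}{1-q}\lambda=\frac{\kappa-1}2\lambda .
\end{equation}
We use \eqref{eq:comp} twice. The trivial bound $\lambda\le2G$ yields $\tn m\le\tn{\tilde g}\le\kappa G$. The sequence $(\nabla f_i(x_t))_t$ has a first increment of length at most $G$ and later increments of length at most $L\|x_t-x_{t-1}\|\le\theta\|m_{t-1}\|$. Its sequence of increments therefore has norm at most $R:=G/\sqrt T+\theta\kappa G$. It follows that $\tn{D\nabla}\le R$ and $\lambda\le R+2s$. Now \eqref{eq:comp}, and Lemma~\ref{lem:track} applied to $M\nabla$, give
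\[
\tn b\le\tn{\tilde g-g}+\tn{M\nabla-\nabla}\le\frac{\kappa-1}2(R+2s)+\frac{\beta_1R}{1-\beta_1}\le(\kappa-1)s+\frac{\kappa R}{1-\beta_1}\le B .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
With the matrices $A_k$ held fixed, $u_t$ is linear in $\zeta$, and $\zeta$ is a convex combination of the sequences $S^l\delta$. By convexity it suffices to prove the bound with $\zeta$ replaced by $z=S^l\delta$. This is a martingale difference sequence for the delayed filtration, with $\EE\|z_k\|^2\le s^2$. The martingale $Z_r=\sum_{k=t}^r(1+\theta)^{t-k-1}z_k$ thus has
\[
\EE\|Z_T\|^2\le\frac{s^2}{(1+\theta)^2-1}\le\frac{s^2}{2\theta}.
\]
Fix a coordinate $j$, and let $c_k=(A_k)_{jj}/(A_t)_{jj}$ for $t\le k\le T$ and $c_{T+1}=0$. By \eqref{eq:A}, $1=c_t\ge\dots\ge c_{T+1}=0$. Summation by parts gives, pathwise,
\[
|[u_t]_j|=\theta\,\Big|\sum_{r=t}^T(c_r-c_{r+1})[Z_r]_j\Big|\le\theta\max_{t\le r\le T}|[Z_r]_j| .
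\]
Doob's inequality states that $\EE\max_{r\le T}X_r^2\le4\EE X_T^2$ for every square-integrable real martingale $X$. Apply it to each coordinate of $Z$ and sum, to get $\EE\|u_t\|^2\le4\theta^2\,\EE\|Z_T\|^2\le2\theta s^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sup}]
We run the induction of \citet{wang2022} coordinate by coordinate. Suppose $\|a\|_\infty\le h$ and $\|z\|_\infty\le\rho h$. Each coordinate of $z+\cC(a-z)$ either equals that of $z$ or lies within $q(1+\rho)h$ of that of $a$. As $1+q(1+\rho)=\rho$, we get $\|z+\cC(a-z)\|_\infty\le\rho h$. Induction on $t$ gives $\|\hat g_t^{(i)}\|_\infty\le\rho G_\infty$, and then $\|\tilde g_t\|_\infty\le\rho^2G_\infty$.
\end{proof}

\section{Dependency on the Compressor}\label{app:example}
This appendix is not used in the proof. It shows that the conclusion of Theorem~\ref{thm}(b) can fail under Assumption~\ref{as:comp} alone, even with exact gradients and a deterministic compressor.

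Take $n=2$, $d=2000^2+1$, $\beta_1=\beta_2=0$, $\nu=1$, $x_1=0$ and $\epsilon=\frac12$. Give each worker identical samples, so that $\sigma=0$. With $e_1$ the first basis vector, let
\[
f_i(x)=\sin[x]_1+(-1)^i\sum_{j\ge2}\sin[x]_j,\qquad
\cC(x)=\begin{cases}x+1000\,e_1&\text{if }\|x\|\ge2000,\\ x&\text{otherwise.}\end{cases}
\]
The assumptions hold with $\pi=\frac14$, $L=G_\infty=\Delta f=1$ and $G=\sqrt d$. Thus $\kappa=9$, $M_1=C=2\sqrt{82}<19$ and $M_2=9Cd\le M_3$. For the step size and the least $T$ in \eqref{eq:cond}, we have $\alpha<10^{-3}$ and $\alpha T\le12M_1+M_2/(2M_3)+\alpha<230$.

In round 1 both workers compress a vector of length $\sqrt d>2000$, so $\tilde g_1=\hat g_1=1001e_1$. By induction, every later input to $\cC$ is a multiple of $e_1$ of length at most $1002$ and is transmitted exactly. Hence $\tilde g_t=\cos([x_t]_1)e_1$ for $t\ge2$, while $[\hat v_t]_1=1001^2$ for all $t\ge1$. The first step has length at most $\alpha$, and each later step has length at most $\alpha/1000$. For all $t\le T$ it follows that $|[x_t]_1|<\frac12$, and so $\|\nabla f(x_t)\|^2>\cos^2\frac12>\epsilon$.

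\end{document}
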